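# Locally Private Independence Testing at Every Privacy Level, Confidence and Seed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how many users a noninteractive locally differentially private protocol needs in order to test whether a discrete distribution has independent coordinates. The answer is a single formula, valid for every product domain, privacy parameter, error probability and number of shared random bits. Earlier tight bounds covered two equal alphabets, high privacy, constant error, and either no shared randomness or an unlimited amount. For equal alphabets, high privacy and private coins, we lower the factor $\log(1/\delta)$ in the leading term to $\sqrt{\log(1/\delta)}$, still with one bit per user. In general, the cost of privacy and the cost of unknown marginals add rather than multiply.

## I. Introduction

Under *local differential privacy* (LDP), each user ("player") randomizes their sample before sending it to a server ("referee"). Acharya, Canonne, Freitag, Sun and Tyagi [1] studied independence testing on $[k]\times[k]$ in this model, at distance $\varepsilon$ and privacy level $\rho\le1$. For constant error, they showed that the number of players needed is $\Theta(k^3/(\varepsilon^2\rho^2))$ with private coins and $\Theta(k^2/(\varepsilon^2\rho^2))$ with public coins. They reach error $\delta$ by repetition, and mention general product domains as a possible extension.

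In that setting, independence testing costs the same as identity testing on $k^2$ symbols. Without privacy the two problems differ, since unknown marginals can make an unbalanced table polynomially harder to test [14]. This leads to the following question.

> *How do the costs of privacy, confidence, limited shared randomness and unknown marginals combine in independence testing?*

We answer it for all noninteractive protocols.

### A. Results and techniques

Let the domain be $[k_1]\times\dots\times[k_d]$, where $d\ge2$ and $k_1\ge\dots\ge k_d\ge2$. Suppose the players share $s$ random bits. Put
$$K=\prod_i k_i,\qquad L=\log\frac1\delta,\qquad m=\min\Big\{\frac{(e^\rho-1)^2}{e^\rho},\,K\Big\},\qquad D=L+m+\frac{K}{1+\delta2^s}.$$

**Theorem 1.** *Let $\rho>0$, $\delta\in(0,1/3]$ and $s\in\{0,1,\dots,\infty\}$, and define*
$$n^\star=\frac{K\sqrt{DL}}{m\,\varepsilon^2}+\frac{(k_1KL)^{1/3}}{\varepsilon^{4/3}}.$$
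*For every $\varepsilon\in(0,1]$, there is a $\rho$-LDP independence test with $s$ shared bits, error at most $\delta$, and $O(n^\star)$ players. If $\rho\le1$, each player sends one bit. For $\varepsilon\le10^{-5}$, every such test needs $\Omega(n^\star)$ players, whatever the message length. All implied constants are absolute.*

Table I lists some special cases. In its last four rows, $\delta$ is constant and $e\le e^\rho\le K$.

**Table I.** Consequences of Theorem 1.

| Domain | Privacy | Coins | This work (tight) | From [1] |
|---|---|---|---|---|
| $k\times k$ | $\rho\le1$ | private | $\frac{k^3\sqrt L+k^2L}{\varepsilon^2\rho^2}$ | $O\big(\frac{k^3L}{\varepsilon^2\rho^2}\big)$, $\Omega\big(\frac{k^3}{\varepsilon^2\rho^2}\big)$ |
| $k\times k$ | $\rho\le1$ | public | $\frac{k^2L}{\varepsilon^2\rho^2}$ | $O\big(\frac{k^2L}{\varepsilon^2\rho^2}\big)$, $\Omega\big(\frac{k^2}{\varepsilon^2\rho^2}\big)$ |
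| $k\times k$ | $\rho\ge1$ | private | $\frac{k^3}{e^\rho\varepsilon^2}$ | $O\big(\frac{k^3}{\varepsilon^2}\big)$ |
| $k\times k$ | $\rho\ge1$ | public | $\frac{k^2}{e^{\rho/2}\varepsilon^2}$ | $O\big(\frac{k^2}{\varepsilon^2}\big)$ |
| $k\times2$ | $\rho\ge1$ | private | $\frac{k^{3/2}}{e^\rho\varepsilon^2}+\frac{k^{2/3}}{\varepsilon^{4/3}}$ | not treated |
| $k\times2$ | $\rho\ge1$ | public | $\frac{k}{e^{\rho/2}\varepsilon^2}+\frac{k^{2/3}}{\varepsilon^{4/3}}$ | not treated |

For $\rho\le1$, repetition is therefore optimal with public coins but not with private coins. The advantage of public coins is a factor of order $\sqrt{1+K/L}$, so it fades as the confidence grows.

The second term of $n^\star$ depends on neither $\rho$ nor $s$. As a result, privacy can be free long before $e^\rho$ reaches the domain size. On $[k]\times[2]$ with constant $\varepsilon$ and $\delta$, the non-private rate $k^{2/3}$ is attained exactly when $e^\rho=\Omega(k^{5/6})$ with private coins, and when $e^\rho=\Omega(k^{2/3})$ with public coins.

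The main difficulty is that no player holds a sample from the product of the marginals, and the referee cannot build one by exchanging raw coordinates. We therefore use channels whose output on that product can be assembled from private messages about the separate marginals. The referee then compares two noisy histograms. It discounts heavy cells using weights learned from the marginals, which the players never need to see. To prevent the two costs from multiplying on unbalanced tables, we use an encoding whose noise is additive and independent of the data.

Our channels come from the probabilistic method, and we make no claim about running time.

### B. Related prior work

LDP independence tests were proposed by Sheffet [22] and by Gaboardi and Rogers [16]. To our knowledge, the bounds of [1] are the best previously available.

More is known for identity testing. Acharya, Canonne and Tyagi developed chi-square lower bounds [3] and domain compression [4]. Acharya, Canonne, Han, Sun and Tyagi [2] found the dependence on $s$ for $\rho\le1$ and constant error. Our first lower bound follows the eigenspace method of [2, 3]. Canonne and Lyu [11] settled uniformity testing for all $\rho$ at constant error. LDP two-sample tests [18, 20] need players holding samples from each of the two distributions, so they do not apply directly here.

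Without privacy, independence testing goes back to Batu et al. [9]. Diakonikolas and Kane [14] found the optimal rate for constant error. Diakonikolas, Gouleakis, Kane, Peebles and Price [13] found it for all $\delta$ when $d=2$, and Theorem 1 recovers their rate when $m=K$. From [13, 14] we take the ideas of flattening through the marginals, of grouping coordinates (see also [7]), and of hiding light rows among heavy ones.

Our sketches combine signed hashing [12], expanders [10], composition along tensor factors [6], and nets built by random rounding [19]. Our additive encoding is a variant of asymmetric unary encoding [24].

### C. Organization

Section II fixes the model, and Section III states the tools. Sections IV-A to IV-C prove the upper bound of Theorem 1, and Section IV-D proves the lower bound. The tools are proved in the appendices.

## II. The setup: local privacy with a shared seed

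### A. Notation

Logarithms are natural, so $L\ge1$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. A channel $W$ is a stochastic matrix. It acts on signed vectors, and $\|Wv\|_1\le\|v\|_1$.

A random vector $z$ is *$\sigma$-subgaussian* if $\mathbb Ee^{\langle x,z\rangle}\le e^{\sigma^2\|x\|_2^2/2}$ for all $x$. If $z,z'$ are independent and $1$-subgaussian, and $M$ is symmetric with $\|M\|_{\rm op}\le1/2$, then
$$\mathbb Ee^{z^\top Mz'}\le\det(I-M^2)^{-1/2}\le e^{\|M\|_F^2}.\tag{1}$$
This standard bound follows by replacing $z'$, and then $z$, by a standard Gaussian vector.

### B. Private channels and protocols

A channel with countable output set is *$\rho$-LDP* if $W(y\mid x)\le e^\rho W(y\mid x')$ for all $x,x',y$. Applying any other channel beforehand preserves this property.

*Randomized response* $R$ on $b$ symbols returns its input with probability $(e^\rho-1)/(e^\rho-1+b)$, and a uniform symbol otherwise. It is $\rho$-LDP. Note that $m\asymp\rho^2$ for $\rho\le1$, while $1\le m\le e^\rho-1$ for $\rho>1$.

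The players hold independent samples from $p$. Everyone sees a seed $u$, uniform on $S=2^s$ values and independent of the data. Each player sends one message through a $\rho$-LDP channel determined by $u$ and the player's index. The case $s=0$ gives private-coin protocols. For $s=\infty$ the seed may have any distribution, which gives public-coin protocols. In upper bounds we take $S$ finite, since $S\ge K/\delta$ already gives the rate for $s=\infty$.

### C. The testing task

The referee sees the seed and the messages, and may use coins of its own. It must accept if $p$ is a product of $d$ distributions. It must reject if $d_{\rm TV}(p,r)>\varepsilon$ for every such product $r$. In both cases, the error probability over all the randomness must be at most $\delta$.

Our referees draw Poisson sample sizes, conditioned on not exceeding the number of messages available. We analyze the *ideal experiment*, in which there is no conditioning. If the conditioning event has probability at least $\delta$, then a failure probability of $\delta^{10}$ in the ideal experiment becomes at most $\delta^9$ in the real one.

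## III. Sketches and noisy histograms

### A. Sketches with a short seed

A random channel $W$ from $k$ symbols to $b$ symbols is a *$(\gamma,\pi)$-sketch* if, for every $v\in\mathbb R^k$,
$$\Pr\big[\|Wv\|_1<\gamma\sqrt{b/k}\,\|v\|_1\big]\le\pi.$$
We use three rules.

- **(S1)** Composing independent sketches multiplies their parameters $\gamma$ and adds their parameters $\pi$.
- **(S2)** If $W$ is a $(\gamma,\pi)$-sketch, then $W\otimes I$ is a $(\gamma/2,2\pi)$-sketch. Indeed, $W\otimes I$ acts on each column of an array separately. By Markov's inequality, the columns on which $W$ fails carry more than half of the $\ell_1$ norm with probability at most $2\pi$.
- **(S3)** For $\rho>1$, randomized response on $O(e^\rho)$ symbols is a $(c,0)$-sketch. Indeed, $R=\gamma I+(1-\gamma)U$, where $\gamma\ge c$ and $U$ outputs a uniform symbol. Also $\|Uv\|_1=|\sum_xv_x|\le\|Rv\|_1$, so $\gamma\|v\|_1\le2\|Rv\|_1$.

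The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *For all integers $a,k\ge1$ there is a $(c,e^{-a})$-sketch from $k$ to $b$ symbols, where $\min(a,k)\le b\le C\min(a,k)$. If $k\le a$, it is the identity.*

**Lemma 3.** *For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $W$ be a $(\gamma,e^{-a})$-sketch from $k$ to $b$ symbols, with $a\ge3$. Let $G$ be an integer with $Ga\ge C_\gamma(L+k/(1+\delta S))$. Then there are realizations $W_{u,g}$ of $W$, for $u\in[S]$ and $g\in[G]$, such that for every $v$ all but at most $\delta S/4$ seeds $u$ satisfy*
$$\frac1G\sum_g\|W_{u,g}v\|_1\ge\frac\gamma8\sqrt{b/k}\,\|v\|_1.$$

### B. Comparing noisy histograms

An *$(n,\nu)$-histogram* of a distribution $P$ is a vector with entries $A_y=A_y^\circ+\xi_y$, where all summands are independent and $A_y^\circ\sim{\rm Poi}(nP(y))$. The $\xi_y$ are nonnegative and have a common known law satisfying
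$$\mathbb E\xi\le\nu,\qquad\log\mathbb Ee^{\theta(\xi-\mathbb E\xi)}\le\nu\theta^2\quad\text{for }|\theta|\le1/4.$$

For $\rho>1$, such histograms can be collected privately. Let $\omega=1/(e^\rho-1)<0.6$. The *geometric encoding* of a symbol $y$ is the vector $Be_y+\zeta$. Here $B$ is a fair bit, and the entries of $\zeta$ are independent with $\Pr[\zeta_x=j]=(1-\omega)\omega^j$ for $j\ge0$.

Relative to the law of $\zeta$, the encoding has density $\frac12+\frac1{2\omega}\mathbf 1\{v_y\ge1\}$ at $v$. This lies in $[1/2,e^\rho/2]$, so the encoding is $\rho$-LDP.

Given $4n$ encoded samples from $P$, the referee draws $J\sim{\rm Poi}(2n)$. It adds up the first $J$ messages and $4n-J$ fresh copies of $\zeta$. The noise is always a sum of $4n$ copies of $\zeta$, independent of the signal. For $|\theta|\le1/4$, the log-moment generating function of $\zeta_x$ has second derivative $\omega e^\theta/(1-\omega e^\theta)^2\le C\omega$, and $\mathbb E\zeta_x\le C\omega$. In the ideal experiment the referee thus obtains an $(n,\nu)$-histogram with
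$$\nu\le Cn/m.\tag{2}$$

We next describe how heavy cells are identified. A distribution $w$ *$(\beta,\tau)$-covers* $Q$ if $Q=Q'+Q''$ with $Q',Q''\ge0$ and
$$\sum_y\frac{Q'(y)^2}{w(y)}\le\beta,\qquad\|Q''\|_1\le\tau.$$
Under tensor products, the parameters $\beta$ multiply and the parameters $\tau$ add. If $w$ covers $Q$ and $W$ is a channel, then $Ww$ covers $WQ$ with the same parameters, by Cauchy–Schwarz. The exceptional part $Q''$ is what allows a cover to be learned with high probability.

**Lemma 4.** *Let $A$ be an $(n,\nu)$-histogram of a distribution $P$ on $k$ symbols, with $\nu\le1$ and $n\ge L$. With probability at least $1-2\delta^{10}$, the distribution $w(y)\propto1+A_y$ is a $(C(1+k/n),\,176L/n)$-cover of $P$.*

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $P,Q$ be distributions on $N$ symbols, and let $\alpha\in(0,1]$ and $\beta\ge1$. The referee has two $(n,\nu)$-histograms of each distribution, all independent and with the same noise law. Assume that either $n+N\nu\ge N$, or the referee knows a $(\beta,528L/n)$-cover of $Q$. If*
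$$n\alpha^2\ge C_0\Big[\Big(1+\frac{N\nu}n\Big)\big(\sqrt{NL}+L\big)+\sqrt{\beta NL}\Big],\tag{3}$$
*then the referee can distinguish $P=Q$ from $d_{\rm TV}(P,Q)\ge\alpha$ with error at most $\delta^{10}$.*

The proofs are in Appendices C and D.

## IV. Locally private independence testing

For the upper bound, let $n=\lceil C_\star n^\star\rceil$. The absolute constant $C_\star$ is chosen last, and the constants $c,C$ do not depend on it. Put $H=2K\sqrt{L/D}$. Since $\max(L,m)\le D\le3KL$, we have
$$H\ge\sqrt K,\qquad n\ge\frac{C_\star HD}{2m},\qquad n\ge\max(H,L).\tag{4}$$

### A. Reduction to three blocks

We group the coordinates into three blocks. If $k_1>\sqrt K$, the blocks are $\{1\}$, $\{2,\dots,d\}$ and the empty block, whose domain is a single point. Otherwise, let $j$ be the largest index with $k_1\cdots k_j\le\sqrt K$, and take $\{1,\dots,j\}$, $\{j+1\}$ and the remaining coordinates.

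Write $K_i$ for the domain size of block $i$, $p_i$ for its marginal, and $q=p_1\otimes p_2\otimes p_3$. Every $K_i$ is at most $\max(k_1,\sqrt K)$. Every block with several coordinates has $K_i\le\sqrt K$. The *block problem* is to distinguish $p=q$ from $d_{\rm TV}(p,q)>\varepsilon/4$.

**Lemma 6.** *A protocol for the block problem with error $3\delta/4$ yields an independence test with error $\delta$. The reduction uses $O(n)$ further players and no further shared bits. These players send one bit each if $\rho\le1$.*

*Proof.* For each block with several coordinates, we estimate $p_i$ to within $\varepsilon/10$ in total variation, with failure probability at most $\delta^9$. Write $k=K_i\le\sqrt K$.

For $\rho\le1$, the private-coin one-bit protocol of [5] learns a distribution on $k$ symbols to within $\varepsilon/30$, with probability $2/3$, from $O(k^2/(\rho^2\varepsilon^2))$ players. Repeat it $O(L)$ times, and keep an estimate that is within $\varepsilon/15$ of a majority of the estimates. This uses $O(KL/(m\varepsilon^2))=O(n)$ players.

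For $\rho>1$, collect a histogram $A$ of $p_i$ by geometric encoding. For $f\in\{\pm1\}^k$ and $|\theta|\le1/4$,
$$\log\mathbb Ee^{\theta\langle f,A-\mathbb EA\rangle}\le\theta^2(n+k\nu).$$
A Chernoff bound and a union bound over $f$ give $\|A-\mathbb EA\|_1\le n\varepsilon/10$ with probability $1-\delta^{10}$, provided $n\varepsilon^2\ge C(1+k/m)(k+L)$. This condition holds because
$$(1+k/m)(k+L)\le\sqrt K+L+2KL/m\le4K\sqrt{DL}/m.$$
The estimate has entries $(A_y-\mathbb E\xi)/n$.

Reject if the block protocol rejects, or if some estimate is farther than $\varepsilon/8$ from every product distribution on its block. Suppose that no step fails. A product $p$ is then accepted. If $p$ is $\varepsilon$-far from all products, the triangle inequality shows that $d_{\rm TV}(p,q)>\varepsilon/4$ or that some $p_i$ is $\varepsilon/4$-far from all products. In either case we reject. ∎

The following channels preserve distances, and their output on $q$ can be assembled block by block. Let $a=\lceil m\rceil+4$.

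**Lemma 7.** *There are an integer $G\asymp D/a$ and, for $u\in[S]$ and $g\in[G]$, channels*
$$W_{u,g}=V_0\circ(V_1\otimes V_2\otimes V_3),$$
*where each $V_i$ depends on $(u,g)$ and has $O(a)$ outputs, with the following properties.*

1. *For every $v$, all but at most $\delta S/4$ seeds satisfy $\frac1G\sum_g\|W_{u,g}v\|_1\ge c\sqrt{a/K}\,\|v\|_1$.*
2. *If $\rho>1$, all four $V_i$ are $\rho$-LDP, and $V_i=R$ for every block $i$ with $K_i\le a$.*

*Proof.* Let $V_1,V_2,V_3$ be independent sketches from Lemma 2 on the three blocks. Let $V_0$ be a fourth independent sketch on the product of their output sets. If $\rho>1$, follow each of the four by randomized response.

By (S1)–(S3), the composition is a $(c,7e^{-a})$-sketch. It has at least $\min(a,K)\ge a/2$ outputs. Since $7e^{-a}\le e^{-(a-2)}$, Lemma 3 applies with $G=\lceil CD/a\rceil$. ∎

### B. High-privacy protocols

Let $\rho\le1$, so that $a=O(1)$ and $G\asymp D$. The referee will estimate the vector $\mu=(\mu_g)_{g\in[G]}$, where
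$$\mu_g=W_{u,g}p-V_0(V_1p_1\otimes V_2p_2\otimes V_3p_3)=W_{u,g}(p-q).$$
If $p=q$, then $\mu=0$. If $d_{\rm TV}(p,q)>\varepsilon/4$, then Lemma 7 and Cauchy–Schwarz give
$$\|\mu\|_2^2\ge\Gamma:=cG\varepsilon^2/K$$
for all but a $\delta/4$ fraction of the seeds.

**Algorithm 1.**

1. For each $g$, assign $\lceil n/G\rceil$ players to each entry of $W_{u,g}p$ and of $V_1p_1,V_2p_2,V_3p_3$.
2. Each player applies the corresponding channel and sends, by binary randomized response, whether the output is the assigned symbol.
3. The referee forms the unbiased estimate of each entry and clips the estimates for the $V_ip_i$ to $[-1,2]$. Substituting in the formula for $\mu_g$ gives $\hat\mu$.
4. Fresh players give an independent copy $\hat\mu'$. The referee accepts if $\langle\hat\mu,\hat\mu'\rangle<\Gamma/4$.

**Theorem 8.** *For $\rho\le1$, Algorithm 1 solves the block problem with error at most $3\delta/4$, using $O(n)$ players who each send one $\rho$-LDP bit.*

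*Proof.* By (4), $n\ge G$, so there are $O(n)$ players. Fix the seed and put $\sigma^2=G/(n\rho^2)$. By Hoeffding's lemma, the errors of the unclipped estimates are independent and $C\sigma$-subgaussian.

Clipping moves an estimate with error $x$ by at most $(|x|-1)_+\le x^2$, so it creates a bias of $O(\sigma^2)$. By independence, the mean of a product of clipped estimates is the product of their means. Hence $\bar\mu=\mathbb E\hat\mu$ satisfies
$$\|\bar\mu-\mu\|_2^2\le CG\sigma^4.$$

Because of the clipping, $\|\hat\mu_g-\mu_g\|_2$ is at most a constant times the sum of $O(1)$ absolute errors. So $\hat\mu_g-\bar\mu_g$ is $C\sigma$-subgaussian. By independence over $g$, the same holds for $\hat\mu-\bar\mu$.

Expand the inner product around $\bar\mu$. Apply the subgaussian tail bound to the two linear terms. Apply (1), with $M$ a multiple of the identity, to the bilinear term. Since $L\le CG$, with probability at least $1-\delta^{10}$ we get
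$$\big|\langle\hat\mu,\hat\mu'\rangle-\|\bar\mu\|_2^2\big|\le C\sigma\sqrt L\,\|\bar\mu\|_2+C\sigma^2\sqrt{GL}\le\tfrac12\|\bar\mu\|_2^2+C\sigma^2\sqrt{GL}.$$

The choice of $n$ gives $\sigma^2\le C\varepsilon^2\sqrt{G/L}/(C_\star K)$, and we have $G\le CKL$. Thus $CG\sigma^4$ and $C\sigma^2\sqrt{GL}$ are both at most $\Gamma/100$ when $C_\star$ is large. The statistic is then below $\Gamma/4$ if $\mu=0$, and above $\Gamma/4$ if $\|\mu\|_2^2\ge\Gamma$. ∎

### C. Low-privacy protocols

Let $\rho>1$. We use one protocol when $\min(m,k_1)\le H$ and another otherwise.

#### 1) A mechanism based on composed sketches

The channels $V_i$ are now private themselves. Suppose three different players report their first, second and third blocks through $V_1$, $V_2$ and $V_3$ respectively. Applying $V_0$ to the three reports gives an exact sample from $W_{u,g}q$.

Define two distributions on $N\le CD$ symbols by
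$$P(g,y)=\frac{(W_{u,g}p)(y)}G,\qquad Q(g,y)=\frac{(W_{u,g}q)(y)}G.$$

**Algorithm 2.**

1. For each $g$, collect two batches of $\lceil2n/G\rceil$ samples from $W_{u,g}p$, and two such batches from $W_{u,g}q$.
2. The referee keeps ${\rm Poi}(n/G)$ samples from each batch. This gives two $(n,0)$-histograms of $P$ and two of $Q$.
3. If $m>H$, also collect an $(n,0)$-histogram of each $Rp_i$ from $2n$ players, and use these to compute a cover of $Q$.
4. The referee applies Theorem 5 with $\alpha=c\varepsilon\sqrt{m/K}$.

**Theorem 9.** *If $\rho>1$ and $\min(m,k_1)\le H$, Algorithm 2 is $\rho$-LDP and solves the block problem with $O(n)$ players and error at most $3\delta/4$.*

*Proof.* Privacy follows from Lemma 7. By (4), $\lambda:=n/G\ge cC_\star\sqrt K$, so there are $O(n)$ players.

There are at most $7G$ Poisson variables. Each exceeds its capacity with probability at most $e^{-\lambda/3}\le9/\lambda^2$. Since $G\le CKL$, the conditioning event has probability at least $\exp(-126G/\lambda^2)\ge\delta$. We may therefore work in the ideal experiment.

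If $p=q$, then $P=Q$. If $d_{\rm TV}(p,q)>\varepsilon/4$, Lemma 7 gives $d_{\rm TV}(P,Q)\ge\alpha$ for all but a $\delta/4$ fraction of the seeds.

If $m\le H$, then $n\ge C_\star D/2\ge N$ by (4), and no cover is needed.

Otherwise $k_1\le H<m$, so every $K_i\le H\le\min(a,n)$. Then $V_i=R$ for every block and every $g$. Hence $Q$ is the image of $Rp_1\otimes Rp_2\otimes Rp_3$ under a known channel. Lemma 4 gives a $(C,176L/n)$-cover of each factor. The image of the product of these covers is a $(C,528L/n)$-cover of $Q$.

In both cases (3) holds with $\nu=0$ and $\beta=O(1)$, since $n\alpha^2\ge cC_\star\sqrt{DL}$. The total error is at most $\delta/4+7\delta^9$. ∎

#### 2) A mechanism based on geometric encoding

Now let $m>H$ and $k_1>H$. There are two nonempty blocks, of sizes $k_1$ and $K_2=K/k_1<H\le\min(m,n)$. We compress only the first.

Since $k_1>H\ge KL/D$, we have
$$\frac{Dk_1}K\ge\max\Big\{L,\frac{k_1}{1+\delta S}\Big\}.$$
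We may therefore apply Lemmas 2 and 3 on $[k_1]$, with parameter $\lceil CDk_1/K\rceil$ and $G=1$. This gives channels $W_u$ with $b$ outputs. Put
$$P=(W_u\otimes R)p,\qquad Q=W_up_1\otimes Rp_2.$$
These distributions have $N=bK_2$ symbols, and $m\le\min(D,K)\le N\le CD$.

**Algorithm 3.**

1. Collect two $(n,\nu)$-histograms of $P$ by geometric encoding.
2. Pair up further players. One sends the geometric encoding of a sample from $W_up_1$, and the other sends $y\sim Rp_2$.
3. For each pair, the referee puts the first message in column $y$ of a $b\times K_2$ array and fills the other columns with fresh geometric noise. From these arrays it forms two $(n,\nu)$-histograms of $Q$.
4. If $n+N\nu<N$, also collect an $(n,\nu)$-histogram of $W_up_1$ and an $(n,0)$-histogram of $Rp_2$. Take the product of the covers given by Lemma 4.
5. The referee applies Theorem 5 with $\alpha=c\varepsilon\sqrt{N/K}$.

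**Theorem 10.** *If $\rho>1$ and $\min(m,k_1)>H$, Algorithm 3 is $\rho$-LDP and solves the block problem with $O(n)$ players and error at most $3\delta/4$.*

*Proof.* Every message is the output of geometric encoding or of randomized response, so the protocol is private. Each array in Step 3 has exactly the law of an encoded sample from $Q$. There are at most six Poisson variables, each with capacity twice its mean, so the conditioning event has probability at least $1/3$.

If $p=q$, then $P=Q$. Suppose instead that $d_{\rm TV}(p,q)>\varepsilon/4$. By (S3), $v=(I\otimes R)(p-q)$ has $\|v\|_1\ge c\varepsilon$. Apply Lemma 3 to each column of $v$, and use Markov's inequality as in (S2). For all but a $\delta/2$ fraction of the seeds,
$$d_{\rm TV}(P,Q)\ge c\varepsilon\sqrt{b/k_1}=\alpha.$$

If Step 4 is run, then $\nu<1$. Since $K_2\le n$, Lemma 4 gives a cover of $Q$ with $\beta=C(1+b/n)$. By (2), condition (3) follows from
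$$n\ge\frac{CK}{\varepsilon^2}\Big[\Big(\frac1N+\frac1m\Big)\big(\sqrt{NL}+L\big)+\sqrt{\frac L{nK_2}}\Big].$$
As $m\le N\le CD$, the first term in the brackets is $O(\sqrt{DL}/m)$. The second term requires $n^3\ge CK^2L/(K_2\varepsilon^4)=Ck_1KL/\varepsilon^4$. Both requirements are met by the choice of $n$. The total error is at most $\delta/2+5\delta^9$. ∎

Lemma 6 and Theorems 8–10 prove the upper bound of Theorem 1.

### D. Lower bounds

From now on, $n$ is the number of players in an arbitrary valid protocol. Let $\varepsilon\le10^{-5}$ and $\eta=2\cdot10^4\varepsilon\le1/5$. We view the domain as a $k_1\times k'$ table, where $k'=K/k_1$.

We may assume that $\delta\le\delta_0$, for a small absolute constant $\delta_0$. To see this, run $T$ copies of the protocol on fresh players and take a majority, as in [2]. For finite $s$, draw their seeds from a stationary walk on a constant-degree expander on $[S]$ whose nontrivial eigenvalues have modulus at most $1/2$ [17]. For $s=\infty$, use independent seeds.

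The error indicators have means at most $1/3$ and covariances at most $2^{-|i-j|}$. By Chebyshev's inequality, a constant $T$ gives error $\delta_0$. When $\delta>\delta_0$, this changes $n$, $S$ and $n^\star$ only by constant factors.

**Theorem 11.** *Every valid protocol has $n\ge cK\sqrt{DL}/(m\varepsilon^2)$.*

*Proof.* Choose $h=\lfloor k_1/2\rfloor\lfloor k'/2\rfloor\ge K/9$ disjoint $2\times2$ subtables. Let $f_j$ equal $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ on the $j$th subtable and zero elsewhere. Following the perturbations of [21, 1], set
$$p_z=\frac1K\Big(1+\eta\sum_jz_jf_j\Big),\qquad z\in[-3,3]^h.$$
Both marginals of this table are uniform, and $d_{\rm TV}(p_z,p_0)=2\eta\|z\|_1/K$. By the triangle inequality, a table within $\varepsilon$ of a product is within $3\varepsilon$ of the product of its marginals. Hence $p_z$ must be rejected whenever $\|z\|_1\ge h/600$.

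*Information in one message.* For a $\rho$-LDP channel $W$, define
$$\bar w_y=\frac1K\sum_xW(y\mid x),\qquad a_y(j)=\frac1K\sum_xf_j(x)W(y\mid x),\qquad F(W)=\sum_y\frac{a_ya_y^\top}{\bar w_y}.$$
Then $\eta^2z^\top F(W)z=\chi^2(Wp_z\|Wp_0)$. Data processing gives $\|F(W)\|_{\rm op}\le4/K$, and so ${\rm tr}\,F(W)\le1$.

Let $l=\min_xW(y\mid x)$, and let $X$ be uniform on the domain. By Bessel's inequality and privacy,
$$\|a_y\|_2^2\le\frac4K{\rm Var}\,W(y\mid X)\le\frac4K(e^\rho l-\bar w_y)(\bar w_y-l)\le\frac{(e^\rho-1)^2}{Ke^\rho}\,\bar w_y^2.$$
The last step maximizes over $l$. Together, the two bounds give ${\rm tr}\,F(W)\le m/K$.

Let $F_u$ be $\eta^2$ times the sum of the players' matrices under seed $u$, and put $\Lambda=\eta^2nm/K$. Then
$${\rm tr}\,F_u\le\Lambda,\qquad\|F_u\|_{\rm op}\le4\Lambda/m.$$
It suffices to show that $\Lambda\ge c\sqrt{DL}$.

*A first bound.* For $z\in\{\pm1\}^h$, consider the law of the seed and messages under $p_z$. Its relative entropy with respect to the law under $p_0$ is at most $\mathbb E_u[z^\top F_uz]$. By validity, it is at least $(1-2\delta)\log\frac{1-\delta}\delta\ge L/2$. Averaging over uniform $z$ gives
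$$\Lambda\ge L/2.\tag{5}$$

*Choosing seeds and a subspace.* With probability at least $1/2$ over the seed, $p_0$ is rejected with conditional probability at most $2\delta$.

For finite $s$, let $\mathcal U$ consist of $r=\lceil2\delta S\rceil$ such seeds. Let $E$ be spanned by the eigenvectors for the $\lceil h/2\rceil$ smallest eigenvalues of $\sum_{u\in\mathcal U}F_u$. These eigenvalues are at most $2r\Lambda/h$. For $s=\infty$, let $\mathcal U$ contain all such seeds and take $E=\mathbb R^h$. In both cases $\Pr[u\in\mathcal U]\ge2\delta$.

Let $\Pi$ be the projection onto $E$. Put $M_u=\Pi F_u\Pi$ and $D'=m+K/(1+\delta S)$. For every $u\in\mathcal U$, the bounds above give
$$\|M_u\|_{\rm op}\le C\Lambda/D',\qquad\|M_u\|_F^2\le\|M_u\|_{\rm op}\,{\rm tr}\,M_u\le C\Lambda^2/D'.\tag{6}$$

*The prior.* Let $g$ be a standard Gaussian vector in $E$. Let $z$ have the law of $g$ conditioned on the cube $\mathcal C=[-3,3]^h$. Anderson's inequality [8] states that translating a symmetric convex set cannot increase its centered Gaussian measure. Hence
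$$\mathbb Ee^{\langle x,z\rangle}=e^{\|\Pi x\|_2^2/2}\,\frac{\Pr[g+\Pi x\in\mathcal C]}{\Pr[g\in\mathcal C]}\le e^{\|x\|_2^2/2}.$$

Šidák's inequality [23] gives $\Pr[g\in\mathcal C]\ge\prod_j\Pr[|g_j|\le3]\ge0.997^h$. With $h'=\dim E\ge h/2$, a Chernoff bound gives $\Pr[\|g\|_2^2\le h'/100]\le0.17^{h'}$. So, with probability at least $1/2$, we have $\|z\|_1\ge\|z\|_2^2/3\ge h/600$.

*Conclusion.* For each such $z$, the probability of accepting $p_z$, given $u\in\mathcal U$, is at most $\delta/(2\delta)=1/2$. Therefore some $u\in\mathcal U$ rejects with probability at least $1/4$ when $z$ is drawn from the prior. Fix this seed.

Let $\chi^2$ be the divergence of the resulting mixture of message laws from the law under $p_0$. Let $W_i$ be the players' channels, and let $z'$ be an independent copy of $z$. Cauchy–Schwarz on the rejection event gives
$$\frac1{32\delta}\le1+\chi^2=\mathbb E\prod_{i=1}^n\big(1+\eta^2z^\top F(W_i)z'\big)\le\mathbb Ee^{z^\top M_uz'}.$$
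The last step is valid because each factor is an expected product of likelihood ratios, and so is nonnegative.

By (1), either $\|M_u\|_{\rm op}>1/2$ or $\|M_u\|_F^2\ge L/2$. Then (6) gives $\Lambda\ge c\min(D',\sqrt{D'L})$. We use this bound if $D'\ge L$, and (5) otherwise. Since $D=D'+L$, the theorem follows. ∎

The remaining term comes from the unknown first marginal. We adapt the construction of [13, 14], and include the proof because our null distributions must be products in all $d$ coordinates.

**Theorem 12.** *Every valid protocol has $n\ge c(k_1KL)^{1/3}/\varepsilon^{4/3}$.*

*Proof.* Theorem 11 gives $n\ge c\sqrt{KL}/\varepsilon^2$. If $n\ge k_1/4$, this implies $n^3\ge ck_1KL/\varepsilon^4$. So assume that $\lambda:=2n/k_1\le1/2$.

Make each row $x$ independently *heavy* with probability $\lambda$, and *light* otherwise. Its weight $w_x$ is $1$ if heavy and $\lambda$ if light. The total weight $Z$ satisfies $Z\ge2n$ and $\mathbb EZ\le4n$. Set $p(x,y)=w_xr_x(y)/Z$, where $r_x$ is a distribution on the columns.

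In the null ensemble every $r_x$ is uniform, so $p$ is a product of $d$ distributions. In the alternative ensemble, heavy rows remain uniform. A light row has masses $(1\pm\eta z_j)/k'$ on the $j$th of $\lfloor k'/2\rfloor$ pairs of columns, and $1/k'$ on any leftover column. The signs $z_j$ are uniform and are drawn independently for each row.

*Distance from products.* Pair the rows, omitting one if $k_1$ is odd. Let $Y$ be the average over pairs $(x,x')$ of $\mathbf 1\{\text{both light}\}\|r_x-r_{x'}\|_1$. Then $Y\le2\eta$ and $\mathbb EY\ge\eta/6$, so $\Pr[Y\ge\eta/12]\ge1/24$. By Markov's inequality, with probability at least $1/50$ we have both $Y\ge\eta/12$ and $Z\le200n$.

Consider any product $\pi\otimes r$. Its $\ell_1$ distance from $p$ on row $x$ is at least $|w_x/Z-\pi(x)|$. By the triangle inequality, that distance is therefore at least $\frac{w_x}{2Z}\|r_x-r\|_1$. On the event above, summing over pairs gives
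$$\|p-\pi\otimes r\|_1\ge\frac\lambda{2Z}\Big\lfloor\frac{k_1}2\Big\rfloor Y\ge\frac\eta{7200}>2\varepsilon.$$

*Indistinguishability.* Give an observer ${\rm Poi}(w_x)$ samples from $r_x$ for each row $x$. Together these form a sample of size ${\rm Poi}(Z)$ from $p$. The observer simulates the protocol on $n$ of them, chosen at random, and accepts if there are fewer than $n$.

The observer rejects with probability at most $\delta$ under the null ensemble, and at least $\frac1{50}\cdot\frac12\cdot\frac12$ under the alternative. By Cauchy–Schwarz, the two laws of the observations satisfy $\log(1+\chi^2)\ge L/2$, provided $\delta_0$ is small enough.

Under both laws the rows are i.i.d. Let $\Theta=2\eta^2\langle z,z'\rangle/k'$, for independent sign vectors $z,z'$. The mixture law of $j$ samples from a perturbed row has chi-square divergence $\mathbb E(1+\Theta)^j-1$ from the uniform law. This is zero for $j\le1$. In general it is at most $2^j\mathbb E\Theta^2\le2^{j+1}\eta^4/k'$, because $\Theta$ is symmetric and $|\Theta|\le1$.

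Bound the null law of a row from below by the contribution of the heavy case. This gives
$$\chi^2_{\rm row}\le\sum_{j\ge2}\frac{(\lambda^j/j!)^2}{\lambda e^{-1}/j!}\cdot\frac{2^{j+1}\eta^4}{k'}\le\frac{C\lambda^3\eta^4}{k'}.$$
Hence $L/2\le k_1\chi^2_{\rm row}\le Cn^3\varepsilon^4/(k_1K)$. ∎

Theorems 11 and 12 complete the proof of Theorem 1.

## Appendix A. Proof of Lemma 2

Let $B=3072a$. If $k\le B$, take the identity. Assume from now on that $k>B$.

*Signed hashing.* Let $\Phi$ send a symbol $x$ to $(h(x),\sigma_x)\in[B]\times\{\pm1\}$, with all values independent and uniform. For a vector $v$ of any length, let $v^{\rm tail}$ be $v$ with its $B$ largest entries in absolute value removed. We claim that, with probability at least $1-e^{-a}$,
$$\|\Phi v\|_1\ge\sqrt B\,\|v^{\rm tail}\|_2/768.\tag{7}$$

Let $\tau^2=\|v^{\rm tail}\|_2^2/B$, which we may assume is positive, and let $w_x=\min(v_x^2/\tau^2,1)$. Then $\sum_xw_x\ge B$, because either the $B$ largest entries all have $w_x=1$, or no tail entry is truncated.

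The load $Y_j=\sum_{h(x)=j}w_x$ of bucket $j$ satisfies $\mathbb EY_j\ge1$ and $\mathbb EY_j^2\le2(\mathbb EY_j)^2$. By the Paley–Zygmund inequality, $Y_j\ge1/2$ with probability at least $1/8$. Increasing functions of the contents of distinct buckets are negatively associated, so Chernoff bounds apply to them [15]. Hence at least $B/16$ buckets have $Y_j\ge1/2$, except with probability $e^{-B/64}$.

Condition on $h$. In each such bucket, Paley–Zygmund gives $|\sum_{h(x)=j}\sigma_xv_x|\ge\tau/2$ with probability at least $1/12$, independently across buckets. Except with probability $e^{-B/1536}$, this happens in at least $B/384$ buckets. Now (7) follows from $\|\Phi v\|_1\ge\sum_j|\sum_{h(x)=j}\sigma_xv_x|$.

*The channel.* Put $\ell=\lceil k/B\rceil\ge2$ and $r=\lfloor B/\ell\rfloor$. The channel $W$ applies one of three channels, each with probability $1/3$, on disjoint output sets.

- The first is $\Phi$.
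- The second replaces the input by one of $2\ell$ copies of it, chosen uniformly, and applies signed hashing to the copies.
- The third is a fixed channel $\Psi$ such that $\|\Psi v\|_1\ge\frac12\|v\|_1$ for every $r$-sparse $v$.

By [10, Proposition 6 and Theorem 1 with $p=1$], such a $\Psi$ exists with $O(r\log(ek/r))$ outputs whenever $1\le r\le k/2$. Here this number is $O((B/\ell)\log(e\ell^2))=O(B)$. If $r=0$, let $\Psi$ be constant. Thus $W$ has $b\asymp B$ outputs, and $b\ge a$.

Let $\|v\|_1=1$ and $|v_1|\ge|v_2|\ge\cdots$. One of the following cases holds.

1. If $\sum_{i>B}|v_i|\ge1/8$, then $\|v^{\rm tail}\|_2\ge1/(8\sqrt k)$. Apply (7) to the first channel.
2. Suppose $\sum_{r<i\le B}|v_i|\ge1/8$. Since $B<(r+1)\ell$, each $i>r$ keeps at least $\ell$ copies in the tail of the split vector. That tail has squared norm at least $\sum_{r<i\le B}v_i^2/(4\ell)\ge1/(256\ell B)$. Apply (7) to the second channel.
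3. If $\sum_{i\le r}|v_i|\ge3/4$, then $\|\Psi v\|_1\ge\frac38-\frac14=\frac18$.

In each case $\|Wv\|_1\ge c\sqrt{b/k}$ with probability at least $1-e^{-a}$. ∎

## Appendix B. Proof of Lemma 3

Draw the $W_{u,g}$ independently. Put $\alpha=\gamma\sqrt{b/k}$ and $N_u(v)=\frac1G\sum_g\|W_{u,g}v\|_1$. Say that $u$ *fails* on $v$ if $N_u(v)<\frac\alpha2\|v\|_1$. This requires at least half of the $G$ sketches to fail, so it has probability at most $2^Ge^{-aG/2}\le e^{-aG/4}$.

Let $r=\lceil\delta S/8\rceil$, so that $r\ge(1+\delta S)/9$. For fixed $v$ and large $C_\gamma$, the probability that at least $r$ seeds fail on $v$ is at most
$$(8e/\delta)^re^{-aGr/4}\le e^{-aGr/8}\le e^{-C_\gamma k/72}.$$

Let $\eta=\gamma/16$, and let $\mathcal N$ consist of the points of $(\eta/k)\mathbb Z^k$ with $\ell_1$ norm at most $2$. Then $|\mathcal N|\le(2e(1+2/\eta))^k$. By a union bound, we can fix the channels so that fewer than $r$ seeds fail on each point of $\mathcal N$.

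Suppose that $\|v\|_1=1$ and that $N_u(v)<\alpha/8$ for more than $\delta S/4$ seeds. Round the entries of $v$, independently and without bias, to neighboring multiples of $\eta/k$. The result $\tilde v$ lies in $\mathcal N$ and has $\|\tilde v\|_1\ge1/2$.

Every channel $V$ from $k$ to $b$ symbols has $\|V\|_F^2\le k$. Therefore
$$\mathbb E\|V(\tilde v-v)\|_1\le\sqrt b\,\big(\mathbb E\|V(\tilde v-v)\|_2^2\big)^{1/2}\le\sqrt b\,\frac\eta k\,\|V\|_F\le\frac\alpha{16}.$$
So each seed satisfies $N_u(\tilde v-v)\le\alpha/8$ with probability at least $1/2$. Some rounding then has $N_u(\tilde v)<\alpha/4\le\frac\alpha2\|\tilde v\|_1$ for more than $\delta S/8$ seeds, and hence for at least $r$ seeds. This contradicts the choice of the channels. ∎

## Appendix C. Proof of Lemma 4

Let $\lambda_y=nP(y)$. Call $y$ *missed* if $A_y^\circ\le\lambda_y/2$. These events are independent and have probabilities at most $e^{-\lambda_y/8}$. Put $c_y=\min(\lambda_y,\lambda_y^2L/n)$. Using $e^x-1\le xe^x$, we get
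$$\mathbb Ee^{c_y\mathbf 1\{y\text{ missed}\}/16}\le1+e^{-\lambda_y/16}\,\frac{\lambda_y^2L}{16n}\le1+\frac{\lambda_yL}n.$$
The product over $y$ is at most $e^L$. So, with probability at least $1-\delta^{10}$,
$$\sum_{y\text{ missed}}c_y\le176L.$$

Let $P''$ be the restriction of $P$ to the missed symbols with $\lambda_y>n/L$, and let $P'=P-P''$. Then $\|P''\|_1\le176L/n$. Moreover,
$$\sum_y\frac{(nP'(y))^2}{1+A_y}\le2n+176n,$$
where the first term accounts for the symbols that are not missed, and the second for the remaining missed ones.

Finally, $\mathbb Ee^{\sum_yA_y/4}\le e^{(n+k)/2}$ and $n\ge L$. Hence $\sum_y(1+A_y)\le43(n+k)$ with probability at least $1-\delta^{10}$. On both events, $\sum_yP'(y)^2/w(y)\le C(1+k/n)$. ∎

## Appendix D. Proof of Theorem 5

Let $A,A'$ be the histograms of $P$, and $B,B'$ those of $Q$. Put $n'=n+N\nu$. If $n'\ge N$, set $t_y=1$. Otherwise set $t_y=1+Nw(y)$, where $w$ is the cover. In both cases $\sum_yt_y\le2N$. The statistic is
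$$T=\sum_yZ_y,\qquad Z_y=\psi_y(A_y-B_y)\,(A_y'-B_y'),$$
where $\psi_y(x)$ is $x/t_y$ clipped to $[-1,1]$. The $Z_y$ are independent.

Fix a cell and drop its index. Write $Y=A-B$ and
$$\Delta=n(P-Q),\qquad\sigma^2=nQ+\nu,\qquad v=nP+nQ+2\nu,$$
$$\mu=\frac{\Delta^2}{|\Delta|+t+\sigma},\qquad\phi(x)=\min(x,x^2/t).$$
Then $|\Delta|\le v\le2\sigma^2+|\Delta|$. For $|\theta|\le1/4$,
$$\mathbb Ee^{\theta(Y-\Delta)}\le e^{\theta^2v},\qquad\mathbb Ee^{|\theta|(A+B)}\le e^{2|\theta|v}.\tag{8}$$

*Step 1: $\mathbb EZ\ge\mu/32$, and $\mathbb EZ=0$ if $\Delta=0$.* We have $\mathbb EZ=\Delta\,\mathbb E\psi(Y)$. Suppose $\Delta>0$; the case $\Delta<0$ is symmetric.

In law, $Y=U+J$, where $J\sim{\rm Poi}(\Delta)$ is independent of $U$. Here $U$ is the difference of two i.i.d. variables with variance at most $n\min(P,Q)+2\nu\le2\sigma^2$. Each of the two lies within $2\sigma$ of its mean with probability at least $1/2$. Cover this range by at most $1+4\sigma/r$ disjoint intervals of length $r$. Cauchy–Schwarz then gives
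$$\Pr[|U|\le r]\ge\frac r{4(r+4\sigma)}.$$

For $j\ge0$, the difference $\psi(x+j)-\psi(x-j)$ is nonnegative. It is at least $\min(j,t)/t$ when $|x|\le\max(j,t)$. Since $U$ is symmetric and $\psi$ is odd,
$$\mathbb E\psi(U+j)=\tfrac12\,\mathbb E[\psi(U+j)-\psi(U-j)]\ge\frac j{8(j+t+4\sigma)}.$$
For $x>0$, Cauchy–Schwarz gives
$$\mathbb E\frac J{J+x}\ge\frac{(\mathbb EJ)^2}{\mathbb E[J(J+x)]}=\frac\Delta{\Delta+1+x}.$$
Taking $x=t+4\sigma$ and using $t\ge1$ proves the claim.

*Step 2: $\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le C\theta^2\phi(v)$ for $|\theta|\le1/64$.* Let $X=\Delta(\psi(Y)-\psi(\Delta))$. Condition on $Y$, use (8), and apply Cauchy–Schwarz. This gives
$$\big(\mathbb Ee^{\theta(Z-\mathbb EZ)}\big)^2\le\mathbb Ee^{2\theta(X-\mathbb EX)}\cdot\mathbb Ee^{2\theta^2v\psi(Y)^2}.$$

The second factor is at most $e^{4\theta^2\phi(v)}$. For $v\ge t$ this follows from $\psi^2\le1$. For $v<t$ it follows from $\psi(Y)^2\le(A+B)/t$ and (8).

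For the first factor, put $\gamma=4\min(1,|\Delta|/t)$. We claim that $|X|\le\gamma|Y-\Delta|$. If $|\Delta|\le2t$, this holds because $\psi$ is $1/t$-Lipschitz. If $|\Delta|>2t$, then $|X|\le2|\Delta|$, and $X\ne0$ forces $|Y-\Delta|\ge|\Delta|/2$.

Let $X'$ be an independent copy of $X$. Symmetrization, convexity and (8) give
$$\mathbb Ee^{2\theta(X-\mathbb EX)}\le\mathbb E\cosh\big(2\theta(X-X')\big)\le\mathbb E\cosh(4\theta X)\le e^{16\theta^2\gamma^2v}.$$
Since $|\Delta|\le v$, we have $\gamma^2v\le16\phi(v)$. This completes the step.

*Step 3: a sufficient condition.* If $|\Delta|\le\sigma^2$, then $\phi(v)\le9\phi(\sigma^2)$. Otherwise $v\le3|\Delta|$ and $\sigma\le|\Delta|+t$, so $\phi(v)\le36\mu$.

Restore the indices, and put $V=\sum_y\phi_y(\sigma_y^2)$ and $M=\sum_y\mu_y$. By Step 2 and a Chernoff bound, with probability at least $1-\delta^{10}$,
$$|T-\mathbb ET|\le C\big(\sqrt{(V+M)L}+L\big)\le\frac M{64}+C\big(\sqrt{VL}+L\big).$$

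If $P=Q$, then $\mathbb ET=M=0$. If $d_{\rm TV}(P,Q)\ge\alpha$, then $\mathbb ET\ge M/32$. In that case $\sum_y|\Delta_y|\ge n\alpha$ and $\sum_y\sigma_y\le\sqrt{Nn'}$, so Cauchy–Schwarz gives
$$M\ge M_0:=\frac{n^2\alpha^2}{n\alpha+2N+\sqrt{Nn'}}.$$
Comparing $T$ with $M_0/128$ therefore succeeds as soon as $M_0\ge C_1(\sqrt{VL}+L)$, for a suitable absolute constant $C_1$.

*Step 4: checking the condition.* Hypothesis (3) implies $n\ge L$ and
$$n^2\alpha^2\ge C_0\big[n'(\sqrt{NL}+L)+n\sqrt{\beta NL}\big].$$

If $n'\ge N$, then $V\le n'$, $L\le n'$, and
$$M_0\ge\frac14\min\Big\{n\alpha,\frac{n^2\alpha^2}{\sqrt{Nn'}}\Big\}\ge\frac{\sqrt{C_0}}4\sqrt{n'L}.$$
This suffices for large $C_0$.

If $n'<N$, then $M_0\ge n^2\alpha^2/(4N)$. Write $\sigma_y^2=nQ'(y)+nQ''(y)+\nu$, using the decomposition from the cover. Since $\phi_y$ is increasing and $\phi_y(3x)\le9\phi_y(x)$,
$$V\le9\Big(\frac{n^2\beta}N+528L+N\nu^2\Big).$$
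Consequently
$$\sqrt{VL}+L\le C\big(n\sqrt{\beta L/N}+\nu\sqrt{NL}+L\big).$$
Each of the three terms in parentheses is at most $4M_0/C_0$. For the first two this follows from the displayed form of (3), and for the last from $n\alpha\ge C_0\sqrt{NL}$. Taking $C_0$ large completes the proof. ∎
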